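# HYBRID PROJECTION METHODS WITH BOUNDED MEMORY AND THE DENTABILITY INDEX OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many of its half-spaces $Q_j$ the hybrid method must retain in order to find a zero of a maximal monotone operator that is also a fixed point of a relatively nonexpansive mapping. Let $E$ be a separable reflexive Banach space. We prove that $m$ half-spaces guarantee strong convergence, for some retention rule and some equivalent smooth and strictly convex norm, if and only if the dentability index of $E$ is at most $\omega^m$. As applications, we show that the normal hybrid method characterizes superreflexivity up to renorming, that some nonsuperreflexive spaces need exactly two half-spaces, and that in other separable reflexive spaces no finite number suffices.

2020 *Mathematics Subject Classification*: 47J25, 47H05, 47H10, 46B03, 46B20.

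*Key words and phrases*: Hybrid method, generalized projection, relatively nonexpansive mapping, maximal monotone operator, dentability index, superreflexive space.

## 1. Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space with duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C\subset E$, the generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$ [1]. Given $T:C\to C$, write $F(T)$ for its fixed point set. Write $\widehat F(T)$ for the set of weak limits of sequences $\{w_n\}\subset C$ with $\|w_n-Tw_n\|\to0$. The mapping $T$ is *relatively nonexpansive* [17] if $\widehat F(T)=F(T)\ne\emptyset$ and $\phi(z,Tx)\le\phi(z,x)$ whenever $z\in F(T)$ and $x\in C$.

We consider the following data.

**(H)** $C$ is nonempty, closed and convex, $T:C\to C$ is relatively nonexpansive, $A\subset E\times E^*$ is maximal monotone with domain in $C$, and $\Omega=F(T)\cap A^{-1}0\neq\emptyset$. Moreover, $x_0\in C$, $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\inf_n r_n>0$.

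With $J_r=(J+rA)^{-1}J$, an iterate $x_n$ determines
$$
\begin{cases}
y_n=J_{r_n}x_n,\qquad u_n=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)JTy_n\big),\\
C_n=\{w\in C:\phi(w,u_n)\le\phi(w,x_n)+\alpha_n(\|x_0\|^2+2\langle w,Jx_n-Jx_0\rangle)\},\\
Q_n=\{w\in C:\langle x_n-w,Jx_0-Jx_n\rangle\ge0\}.
\end{cases}\tag{1.1}
$$
Building on [10, 17, 18, 19], Klin-eam, Suantai and Takahashi obtained the following result on the *normal hybrid method*.

**Theorem 1.1.** (Klin-eam, Suantai and Takahashi [12]). *Assume (H), and assume that $E$ is uniformly convex and uniformly smooth. Then the iteration $x_{n+1}=\Pi_{C_n\cap Q_n}x_0$ converges strongly to $\Pi_\Omega x_0$.*

Under the same hypotheses they treated the *shrinking projection method* of [21], which retains every constraint it has generated. The two methods appear to differ in their geometric requirements. Kimura and Takahashi [11] proved convergence of the shrinking projection method for relatively nonexpansive mappings assuming only reflexivity, strict convexity, the Kadec–Klee property and a Fréchet differentiable norm. Every reflexive space has an equivalent norm of this kind. Convergence theorems for the normal hybrid method, such as those in [2, 10, 12, 17], use a uniformity condition.

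The extra feature of the shrinking projection method is that its iterates stay in all the earlier sets $Q_j$. We ask how many of these sets are needed. Consider
$$x_{n+1}=\Pi_{C_n\cap\bigcap_{j\in I_n}Q_j}\,x_0,\qquad I_0=\{0\},\quad n\in I_n\subset I_{n-1}\cup\{n\}.\tag{1.2}$$
A *memory rule* chooses $I_n$ as an arbitrary function of $x_0,\dots,x_n$ and of the earlier values $y_j,Ty_j$, $j<n$. It has *width* $m$ if always $|I_n|\le m$. It is *convergent* if $x_n\to\Pi_\Omega x_0$ strongly for all data (H). The only rule of width one is the normal hybrid method. Other schemes lying between the two hybrid methods appear in [3, 9].

The purpose of this paper is to show that the necessary width is measured by a classical isomorphic invariant, the dentability index $D(E)$. This ordinal is recalled in Section 2, and $m$-fold uniform convexity is defined in Section 3.

**Theorem 1.2.** *Let $E$ be a separable reflexive Banach space and let $m\ge1$ be an integer. Then the following are equivalent:*

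(i) *$D(E)\le\omega^m$;*

(ii) *$E$ has an equivalent $m$-fold uniformly convex norm;*

(iii) *$E$ has an equivalent smooth and strictly convex norm which admits a convergent memory rule of width $m$.*

The main part is (iii)⇒(i), which needs no separability. It must defeat every rule under every equivalent norm. The implication (i)⇒(ii) adapts Lancien's use of distances to derived sets [14]. An analogous renorming theorem for the Szlenk index is due to Lancien, Procházka and Raja [16].

Our lower bound concerns the schemes (1.2). We make no claim about methods that also store earlier sets $C_j$ or other combinations of constraints.

## 2. Preliminaries

We write $B$ for the closed unit ball, $\rightharpoonup$ for weak convergence, and either $\xi(x)$ or $\langle x,\xi\rangle$ for the duality pairing. An *open half-space* is a set $\{\ell>0\}$ with $\ell$ continuous and affine. We often use the inequality $\phi(x,y)\ge(\|x\|-\|y\|)^2$.

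**Lemma 2.1.** (Alber [1], Kohsaka and Takahashi [13]). *Let $E$ be smooth, strictly convex and reflexive.*

(i) *For $C$ closed and convex and $v\in C$, we have $v=\Pi_Cx$ if and only if $\langle w-v,Jx-Jv\rangle\le0$ for all $w\in C$.*

(ii) *If $A$ is maximal monotone and $0\in Az$, then $\phi(z,J_rx)+\phi(J_rx,x)\le\phi(z,x)$ for all $x\in E$ and $r>0$.*

For a nonnegative convex function $F$, put
$$\Delta_F(a,b)=\tfrac12F(a)^2+\tfrac12F(b)^2-F\big(\tfrac{a+b}2\big)^2 .$$
Convexity gives
$$\Delta_F(a,b)\ge\tfrac14\big(F(a)-F(b)\big)^2.\tag{2.1}$$
A norm $p$ is *weakly uniformly rotund* (WUR) if, for bounded sequences, $\Delta_p(a_n,b_n)\to0$ implies $a_n-b_n\rightharpoonup0$. If the norms of $E$ and $E^*$ are WUR, then $E$ is strictly convex and smooth.

**Lemma 2.2.** *Let $E$ be reflexive, and let the norms of $E$ and $E^*$ be WUR. If $\{a_n\},\{b_n\}$ are bounded and $\phi(a_n,b_n)\to0$, then $\|a_n\|-\|b_n\|\to0$, $a_n-b_n\rightharpoonup0$ and $Ja_n-Jb_n\rightharpoonup0$.*

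*Proof.* We have $\Delta_{\|\cdot\|}(a,b)=\frac12\phi(a,b)-\phi(\frac{a+b}2,b)\le\frac12\phi(a,b)$. The same inequality applies in $E^*$, where the corresponding function satisfies $\phi_*(Jb,Ja)=\phi(a,b)$. ∎

The next lemma is the Baire category form of Asplund averaging; see [4, Section II.4]. We recall the argument.

**Lemma 2.3.** *Let $p_0$ be an equivalent norm on a separable reflexive space $E$. There is an equivalent norm $p$ such that $p$ and its dual norm are WUR and, for bounded sequences, $\Delta_p(a_n,b_n)\to0$ implies $\Delta_{p_0}(a_n,b_n)\to0$.*

*Proof.* Put $p_1^2=p_0^2+\sum_n2^{-n}g_n^2$, where $\{g_n\}$ is dense in the dual unit ball. The equivalent norms form a Baire space under uniform convergence on $B$. Let $G_k$ consist of the norms $p$ for which
$$\sup_B|p^2-q^2-p_1^2/j|<j^{-2}$$
for some equivalent norm $q$ and some $j\ge k$. Each $G_k$ is open and dense, and this inequality gives $\Delta_{p_1}\le j\Delta_p+2/j$ on $B\times B$. So every $p\in\bigcap_kG_k$ is WUR and has the last stated property.

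In the same way, the WUR norms on $E^*$ contain a residual set. Since passing to the dual norm is a homeomorphism, some $p$ has all the required properties. ∎

Let $K$ be a bounded closed convex subset of a reflexive space. The set $d_\varepsilon K$ is obtained from $K$ by removing every slice $K\cap H$, with $H$ an open half-space, of diameter at most $\varepsilon$. Put $d^0_\varepsilon K=K$ and $d^{\alpha+1}_\varepsilon K=d_\varepsilon d_\varepsilon^\alpha K$, and take intersections at limit ordinals. These sets are convex and weakly compact. They increase with $K$ and decrease with $\varepsilon$. The construction commutes with translations, and with dilations if $\varepsilon$ is rescaled.

The *dentability index* $D(E)$ is the least ordinal $\alpha$ such that $d^\alpha_\varepsilon B=\emptyset$ for all $\varepsilon>0$. It does not change under renorming; see [15].

**Lemma 2.4.** *Let $K$ be a bounded closed convex subset of a reflexive space.*

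(i) *A convex subset of $K\setminus d_\varepsilon K$ has diameter at most $2\varepsilon$.*

(ii) *If $0<t\le\varepsilon$, then $d_{4\varepsilon}^\alpha(K+tB)\subset d^\alpha_\varepsilon K+tB$ for every ordinal $\alpha$.*

*Proof.* (i) The midpoint of two points of the subset lies in a slice of diameter at most $\varepsilon$. This slice contains one of the two points.

(ii) First let $\alpha=1$. If $d_\varepsilon K=\emptyset$, then $K+tB$ has diameter at most $4\varepsilon$ by (i), and we are done. Otherwise, let $x\notin d_\varepsilon K+tB$. Choose a norm-one functional $g$ with $g(x)>c+t$, where $c=\sup g(d_\varepsilon K)$. The slice $(K+tB)\cap\{g>c+t\}$ lies in $(K\cap\{g>c\})+tB$. By (i), it has diameter at most $4\varepsilon$, so $x\notin d_{4\varepsilon}(K+tB)$. The general case follows by induction, using weak compactness at limit ordinals. ∎

**Lemma 2.5.** (Choquet; see [6]). *Let $a$ be an extreme point of a weakly compact convex set $K$, and let $W$ be a weak neighborhood of $a$. There is an open half-space $H\ni a$ with $K\cap\overline H\subset W$.*

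## 3. Convergence Theorem by the Hybrid Method with Bounded Memory

In this section, we construct a convergent rule of width $m$ and the norm on which it runs.

Call a convex set *$\delta$-thin* if the norm has oscillation at most $\delta$ on it. A bounded set is *$(0,\varepsilon)$-small* if its diameter is at most $\varepsilon$. It is *$(k+1,\varepsilon)$-small* if, for some $\delta>0$, all its $\delta$-thin convex subsets are $(k,\varepsilon)$-small. Subsets of small sets are small.

The norm is *$m$-fold uniformly convex* if $B$, and hence every bounded set, is $(m,\varepsilon)$-small for all $\varepsilon>0$. For $m=1$ this is uniform convexity.

**Theorem 3.1.** *Let $E$ be a reflexive Banach space whose norm is $m$-fold uniformly convex. Suppose that the norms of $E$ and $E^*$ are WUR. Then there is a convergent memory rule of width $m$.*

*Proof.* We first collect facts that hold for every rule. Put $f=\phi(\cdot,x_0)$ and $\ell_n(w)=2\langle w-x_n,Jx_n-Jx_0\rangle$. Then
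$$f(w)=f(x_n)+\ell_n(w)+\phi(w,x_n),\qquad Q_n=\{w\in C:\ell_n(w)\ge0\}.\tag{3.1}$$
For $z\in\Omega$, convexity of the squared dual norm and Lemma 2.1 give
$$\phi(z,u_n)\le\alpha_n\phi(z,x_0)+(1-\alpha_n)\phi(z,x_n),$$
and hence $z\in C_n$. By Lemma 2.1, $Q_{n+1}$ contains the set onto which $x_0$ is projected in (1.2). So $\Omega\subset Q_n$ by induction, and the sequence is well defined.

Let $\bar x=\Pi_\Omega x_0$. By (3.1), $f(x_n)$ is nondecreasing and at most $f(\bar x)$, and $\phi(x_{n+1},x_n)\to0$. Since $\phi(\bar x,Ty_n)\le\phi(\bar x,y_n)\le\phi(\bar x,x_n)$, all our sequences are bounded.

From $x_{n+1}\in C_n$ we get $\phi(x_{n+1},u_n)\to0$. Also $\|Ju_n-JTy_n\|\to0$, so $\phi(x_{n+1},Ty_n)\to0$. Lemma 2.2 now gives $\phi(\bar x,x_n)-\phi(\bar x,Ty_n)\to0$. By Lemma 2.1, this difference dominates $\phi(y_n,x_n)$. Thus
$$\phi(x_{n+1},x_n)\to0,\qquad\phi(x_{n+1},Ty_n)\to0,\qquad\phi(y_n,x_n)\to0.\tag{3.2}$$
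By Lemma 2.2 again,
$$w_n-x_n\rightharpoonup0\ \text{ and }\ f(w_n)-f(x_n)\to0\qquad\text{for } w_n=y_n\text{ and for }w_n=Ty_n.\tag{3.3}$$
Moreover, $Jx_n-Jy_n\rightharpoonup0$ and
$$2\langle y_n,Jx_n-Jy_n\rangle=\|x_n\|^2-\|y_n\|^2-\phi(y_n,x_n)\to0 .$$
For $(q,q^*)\in A$ we have $\langle q-y_n,\,q^*-(Jx_n-Jy_n)/r_n\rangle\ge0$. Hence every weak cluster point $v$ of $\{x_n\}$ satisfies $\langle q-v,q^*\rangle\ge0$. By maximality, $v\in A^{-1}0$.

Next, we define the rule. Put
$$P(j,\eta)=\{w\in E:f(w)\le f(x_j)+2\eta,\ \ell_j(w)\ge-\eta\}.$$
This set is convex, and $f$ has oscillation at most $3\eta$ on it. Since $f-\|\cdot\|^2$ is affine, (2.1) shows that it is $\sqrt{12\eta}$-thin.

The rule works in epochs $s=1,2,\dots$. Epoch $s$ ends after a step $n$ with $\|y_n-Ty_n\|\le3/s$. During this epoch the rule keeps indices $j_0,\dots,j_{m-1}$. They determine numbers $\eta_k>0$ and $(m-k,1/s)$-small convex sets $S_k$ by
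$$\eta_0=1,\qquad S_0=\{f\le f(x_{j_0})+2\},\qquad S_k=S_{k-1}\cap P(j_k,\eta_k)\quad(1\le k<m).$$
Here $\eta_k$ depends only on $S_{k-1}$, $k$ and $s$. It is chosen so that every $\sqrt{12\eta_k}$-thin convex subset of $S_{k-1}$ is $(m-k,1/s)$-small.

At the first time $n$ of an epoch, all the indices are set to $n$. At a later time $n$, look for the least $k$ with $f(x_n)>f(x_{j_k})+\eta_k$. If it exists, reset $j_k,\dots,j_{m-1}$ to $n$. In all cases put
$$I_n=\{j_1,\dots,j_{m-1},n\}.$$
This is a rule of width $m$.

We claim that every epoch ends. Suppose that epoch $s$ does not. Since $f(x_n)$ is bounded, $j_0$ is eventually constant. Then $\eta_1$ is constant, so $j_1$ is eventually constant, and so on. From then on,
$$f(x_n)\le f(x_{j_k})+\eta_k\quad(0\le k<m),\qquad \ell_{j_k}(x_n)\ge0\quad(1\le k<m).$$
By (3.3), the points $x_n,x_{n+1},y_n,Ty_n$ lie in $S_{m-1}$ for large $n$.

For $w\in[a,b]$ we have $(\|w\|-\|b\|)^2\le\phi(w,b)\le\phi(a,b)$. So, by (3.2), the segments $[y_n,x_n]$, $[x_n,x_{n+1}]$ and $[x_{n+1},Ty_n]$ become arbitrarily thin. Since $S_{m-1}$ is $(1,1/s)$-small, each eventually has length at most $1/s$. This ends the epoch, a contradiction.

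Consequently there is a subsequence with $\|y_{n_i}-Ty_{n_i}\|\to0$ and $x_{n_i}\rightharpoonup v$. By (3.3), $v\in\widehat F(T)$, and so $v\in\Omega$. Therefore
$$f(\bar x)\le f(v)\le\lim_nf(x_n)\le f(\bar x).$$
Now (3.1) gives $\phi(\bar x,x_n)\to0$. Hence $x_n\rightharpoonup\bar x$ and $\|x_n\|\to\|\bar x\|$.

It follows that the decreasing convex sets $\operatorname{co}(\{\bar x\}\cup\{x_n:n\ge N\})$ become arbitrarily thin. (If $\bar x\ne0$, test with $J\bar x$ for the lower bound.) Applying the definition of smallness $m$ times, we see that their diameters tend to zero. Thus $x_n\to\bar x$. ∎

**Remark 3.2.** If $I_n=\{0,\dots,n\}$, the Kadec–Klee property can replace $m$-fold uniform convexity, in the spirit of [11]. Indeed, a weak cluster point $v$ then lies in every $Q_n$, and $f(v)\le\lim_nf(x_n)$. So $\phi(v,x_n)\to0$ by (3.1). By (3.2), Lemma 2.2 and the Kadec–Klee property, $x_n,y_n,Ty_n\to v$. Hence $v\in\Omega$ and $v=\bar x$.

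**Theorem 3.3.** *A separable reflexive Banach space with $D(E)\le\omega^m$ has an equivalent $m$-fold uniformly convex norm.*

*Proof.* Balls, distances, diameters and derived sets refer to the given norm. Fix a countable dense subset $G$ of $E^*$. Let $\mathcal L$ be the smallest family that contains $B$ and is closed under
$$K\mapsto d_\varepsilon^\alpha K,\qquad K\mapsto K+\varepsilon B,\qquad K\mapsto K\cap\{g\ge c\},$$
where $\alpha\le\omega^m$, $g\in G$, and $\varepsilon>0$ and $c$ are rational. This family is countable.

Enumerate the functions $x\mapsto\operatorname{dist}(qx,L)$, with $q\in\mathbb Q$ and $\emptyset\ne L\in\mathcal L$, as $F_1,F_2,\dots$. Put
$$\Phi(x)=\|x\|^2+\sum_nc_n\big(F_n(x)^2+F_n(-x)^2\big).$$
Here the $c_n>0$ are so small that the series is Lipschitz on bounded sets and at most $1$ on $B$. Let $p$ be the equivalent norm with unit ball $\{\Phi\le2\}$. Thinness will refer to $p$.

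If $p(a_i)=p(b_i)=1$ and $p(\frac{a_i+b_i}2)\to1$, then $\Phi(\frac{a_i+b_i}2)\to2$. By (2.1), $F_n(a_i)-F_n(b_i)\to0$ for each $n$. Normalizing, and approximating the scale by a rational $q$, we obtain the following.

($*$) *For each nonempty $L\in\mathcal L$, the oscillation of $\operatorname{dist}(\cdot,L)$ on the $\delta$-thin convex subsets of a given bounded set tends to zero uniformly as $\delta\to0$.*

We show by induction on $k\le m$ that, for rational $\varepsilon$, every $K\in\mathcal L$ with $d_\varepsilon^{\omega^k}K=\emptyset$ is $(k,2\cdot4^k\varepsilon)$-small. The case $k=0$ is Lemma 2.4(i).

Let $k\ge1$ and $K\neq\emptyset$, and put $K_j=d_\varepsilon^{\omega^{k-1}j}K$. By weak compactness there is a least $N$ with $K_N=\emptyset$. Put $\eta=\varepsilon/(3N)$. By ($*$), there is $\delta>0$ such that each $\operatorname{dist}(\cdot,K_j)$, $j<N$, has oscillation at most $\eta$ on every $\delta$-thin convex set $S\subset K$.

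Fix such an $S$ and a point $x\in S$. Let $j<N$ be the largest index with $\operatorname{dist}(x,K_j)\le3j\eta$, and put $t=(3j+1)\eta\le\varepsilon$. Then $S\subset K_j+tB$. Moreover, $K_{j+1}+tB$ is either empty or at distance at least $\eta$ from $S$. So some $H=\{g\ge c\}$, with $g\in G$ and $c\in\mathbb Q$, contains $S$ and misses $K_{j+1}+tB$.

The set $K'=(K_j+tB)\cap H$ belongs to $\mathcal L$ and contains $S$. By Lemma 2.4(ii),
$$d_{4\varepsilon}^{\omega^{k-1}}K'\subset(K_{j+1}+tB)\cap H=\emptyset .$$
Hence $S$ is $(k-1,2\cdot4^k\varepsilon)$-small, which completes the induction. Taking $K=B$ and $k=m$ proves the theorem. ∎

## 4. Nonconvergence Theorem for the Hybrid Method with Bounded Memory

In this section, we prove that the bound on the dentability index is necessary.

**Theorem 4.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space with $D(E)>\omega^m$. Let $\|z\|=1$, and let any memory rule of width $m$ be given. Then there is a relatively nonexpansive mapping $T:E\to E$ with $F(T)=\{z\}$ such that the sequence (1.2), with $C=E$, $A=0$, $\alpha_n=0$ and $x_0=0$, satisfies $\|x_n\|\le1/2$ for all $n$.*

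We choose the values $Tx_n$ one at a time. They are taken in large sets on which the norm is almost constant, arranged along an infinite path. If the rule keeps a half-space that blocks the path, we repeat the construction inside the current set, where the rule has one place fewer at its disposal.

Fix $\varepsilon\in(0,1]$ with $d_\varepsilon^{\omega^m}B\ne\emptyset$, and put $\varepsilon_i=4^{i-m}\varepsilon$ and $\tau=10^{-5}\varepsilon_0$. Choose $g\in E^*$ with $\|g\|=1$ and $g(z)=0$, and choose $h_*$ with $g(h_*)=\|h_*\|=2$. Put $V=h_*+B$. Then $g(h)\ge1$ and $\|h\|\le3$ for $h\in V$.

Call $y$ a *legal answer* at time $n$ if
$$\phi(z,y)=\phi(z,x_n),\qquad\operatorname{dist}(x_n,[z,y])\ge\tau .$$
Setting $Tx_n=y$ makes $C_n=\{w:\phi(w,y)\le\phi(w,x_n)\}$ a half-space that excludes $x_n$ and has $z$ on its boundary.

Suppose that all answers so far are legal. Then $\|x_n\|$ is strictly increasing by (3.1). Inductively, the set onto which we project in (1.2) is a cone with vertex $z$. Testing Lemma 2.1(i) with $z$ and $2x_{n+1}-z$ gives $\langle x_{n+1}-z,Jx_{n+1}\rangle=0$. Hence, for $n\ge1$, the functional $\xi_n=Jx_n/\|x_n\|^2$ satisfies
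$$\xi_n(z)=1,\qquad\|\xi_n\|=1/\|x_n\|,\qquad Q_n=\{\xi_n\ge1\}.$$

At time $0$ we answer $J^{-1}(2\zeta/\|\zeta\|^2)$, where $\zeta=Jz+12g$. This gives $C_0=\{\zeta\ge1\}$ and $\xi_1=\zeta$, and the answer is legal. So $\|\xi_n\|\le13$ for all $n\ge1$.

For $R\ge1$, define
$$\pi(h,R)=\max\{\xi(h):\xi(z)=1,\ \|\xi\|\le R\}.$$
This function is convex and $R$-Lipschitz in $h$, and concave in $R$. For $h\in V$ and $R\le R'$,
$$\pi(h,R')-\pi(h,R)\ge R'-R,\qquad\pi(h,R')-\pi(h,R)\le9(R'-R)\ \text{ if }R\ge2.\tag{4.1}$$
For the first inequality, add $(R'-R)g$ to a maximizer. The second follows from concavity and $\pi(h,2)-\pi(h,1)\le9$.

The *ray of $(h,R)$* is $\{z+t(h-\pi(h,R)z):t\ge0\}$. A maximizer $\xi$ equals $1$ on this ray, so all its points have norm at least $1/R$.

We say that an index $j$ *accepts* $(h,R)$, where $h\in V$, if $Q_j$ contains this ray. The index $0$ accepts every pair. For $j\ge1$, acceptance means that $\xi_j(h)\ge\pi(h,R)$. It persists when $R$ decreases, and by (4.1) it implies $\|\xi_j\|\ge R$. Since $\xi_1\ge9$ on $V$, the index $1$ accepts $(h,3)$ for all $h\in V$.

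Let $\mathcal F$ consist of the following nonnegative convex functions of $h$:
$$|g(h)|,\qquad\max\{\pi(h,R)+12,0\}\quad(2\le R\le4),\qquad\|sz+th\|\quad(|s|\le20,\ 0\le t\le2).$$
They are equi-Lipschitz and form a totally bounded family in the supremum norm on $V$. A convex set $S\subset V$ is *$\delta$-flat* if each of them has oscillation at most $\delta$ on $S$. In that case $g$ and $\pi(\cdot,R)$, $2\le R\le4$, also have oscillation at most $\delta$ on $S$.

Our first lemma shows that a flat triangle supplies legal answers.

**Lemma 4.2.** *Let $2\le R\le3$, $0<\eta\le1$ and $0<\delta\le\min\{\tau,\eta^2/6000\}$. Let $h^0,h^+,h^-\in V$ have a $\delta$-flat convex hull, with $\|h^+-h^-\|\ge\varepsilon_0$. Suppose that $n\ge1$, that $\|\xi_n\|>R+\eta$, and that every $j\in I_n$ accepts $(h^0,R)$ and $(h^\pm,R)$. Then there is a legal answer at time $n$ after which $n+1$ also accepts these three pairs.*

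*Proof.* Put $k^\pm=\frac14(h^0+h^++h^-+h^\pm)$ and $v^\pm=k^\pm-\pi(k^\pm,R)z$. Then
$$\|v^\pm\|\le12,\qquad g(v^\pm)\ge1,\qquad|g(v^+)-g(v^-)|\le\delta,\qquad\|v^+-v^-\|\ge\varepsilon_0/8 .$$

We first show that one of the rays of $(k^\pm,R)$ has distance at least $\tau$ from $x_n$. Otherwise $\|x_n-z-t^\pm v^\pm\|\le\tau$ for some $t^\pm\ge0$. Since $\frac12\le\|x_n-z\|\le\frac32$, we have $\frac1{48}\le t^\pm\le2$. Applying $g$ gives $|t^+-t^-|\le2\tau+2\delta\le4\tau$. Therefore
$$\varepsilon_0/384\le t^-\|v^+-v^-\|\le2\tau+48\tau,$$
which is false.

Let $k\in\{k^+,k^-\}$ correspond to such a ray, and let $v$ be its direction. The function $t\mapsto\phi(z,z+tv)$ is continuous, vanishes at $0$ and tends to infinity. So some $y=z+tv$ with $t>0$ satisfies $\phi(z,y)=\phi(z,x_n)=1-\|x_n\|^2$. This answer is legal. Also $0<\|y\|\le2$ and $t\le g(y)\le2$.

Put $y^*=Jy/\|y\|$ and $W(h)=z+t(h-\pi(k,R)z)$, so that $W(k)=y$. By flatness, $\|W(h)\|\le\|y\|+\delta$ on the triangle. The affine function $\|y\|+\delta-y^*(W(h))$ is therefore nonnegative there, and it equals $\delta$ at $k$. So it is at most $4\delta$ at each vertex.

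For a vertex $h$, the point $w=z+t(h-\pi(h,R)z)$ is within $2\delta$ of $W(h)$. Hence $\|w\|\le\|y\|+3\delta$ and $y^*(w)\ge\|y\|-5\delta$. It follows that
$$\phi(w,y)\le16\delta\|y\|+9\delta^2\le41\delta\le\Big(\frac{\eta}{12}\Big)^2\le\Big(\frac1R-\frac1{R+\eta}\Big)^2\le\phi(w,x_n).$$
Thus $C_n$ contains $w$, and hence the whole ray of $(h,R)$. The same ray lies in $Q_j$ for $j\in I_n$. By Lemma 2.1(i), it lies in $Q_{n+1}$. ∎

Let $\mathcal R(i,\rho)$ be the class of sets that contain a set $K\cap H$, where $K\subset V$ is closed and convex, $H$ is an open half-space, and $H\cap d_\rho^{\omega^i}K\ne\emptyset$. Every such set has diameter greater than $\rho$. Also $V\in\mathcal R(m,\varepsilon_m)$.

An *$(i,\rho,\delta)$-plateau at $a$* is a $\delta$-flat convex set $S\ni a$ such that
$$\{h\in S:\xi(h)\ge\xi(a)-\delta\text{ for all }\xi\in\Xi\}\in\mathcal R(i,\rho)\tag{4.2}$$
for every set $\Xi$ of at most $i+1$ functionals of norm at most $13$.

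The next lemma joins arbitrarily flat plateaus along a single path.

**Lemma 4.3.** *Let $i\ge0$, let $U\subset V$ be convex with $U\in\mathcal R(i+1,\rho)$, and let $1\ge\delta_1\ge\delta_2\ge\dots>0$. Then there are $a_1,a_2,\ldots\in U$ such that $U$ contains an $(i,\rho/2,\delta_l)$-plateau at each point of $[a_l,a_{l+1}]$.*

*Proof.* Take $K$ and $H=\{\ell>0\}$ from the definition of $\mathcal R(i+1,\rho)$, and put $K_j=d_\rho^{\omega^ij}K$. All the $K_j$ contain a common point $b\in H$. We normalize $\ell$ so that $\ell(b)=5$.

Consider the functions $(h,h')\mapsto F((1-t)h+th')$, where $F\in\mathcal F$ and $t\in[0,1]$. Choose among them a finite $\delta_l/3$-net for the supremum norm on $V\times V$. Let $G_l$ be a positive multiple of the sum of the squares of its members, with $G_l\le1$ on $V\times V$. Put $G_0=0$.

For a sequence $(a_l)$ in $K$, consider the bounded potential
$$\sum_{l\ge1}2^{-l}\big(G_l(a_l,a_{l+1})+\ell(a_l)\big).$$
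As a function of the $l$-th entry, it equals, up to a constant, the continuous convex function
$$\Psi_l(h)=2^{-l}\big(2G_{l-1}(a_{l-1},h)+G_l(h,a_{l+1})+\ell(h)\big).$$
By (2.1), there is $\sigma_l\in(0,2^{-l}]$, depending only on $G_{l-1}$, $G_l$ and $\delta_l$, with the following property. If $\Psi_l$ has oscillation at most $\sigma_l$ on a convex set, then each net function occurring in $\Psi_l$ has oscillation at most $\delta_l/3$ there. Put $\theta_l=\sigma_l\delta_l/28$.

Let $M$ bound the oscillation of the potential. Start with integers $j_l>M/\theta_l+1$ and extreme points $a_l$ of $K_{j_l}$. Visit the indices $l$ in an order in which each occurs infinitely often. At a visit, test whether
$$\sup\Psi_l(K_{j_l-1})>\Psi_l(a_l)+\theta_l .$$
If so, replace $a_l$ by an extreme point of $K_{j_l-1}$ that increases $\Psi_l$ by more than $\theta_l$, and decrease $j_l$ by one. Such a point exists by the Krein–Milman theorem.

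The $l$-th entry changes at most $M/\theta_l$ times. So every entry stabilizes, with $j_l\ge1$. For the final sequence, write $K'=K_{j_l-1}$. Then $a_l$ is an extreme point of $d_\rho^{\omega^i}K'$, and $\Psi_l\le\Psi_l(a_l)+\theta_l$ on $K'$.

Let $\lambda$ be a continuous affine minorant of $\Psi_l$ with $\lambda(a_l)=\Psi_l(a_l)$. Put
$$e=\Psi_l(a_l)+\theta_l-\lambda,\qquad S_l=\{h\in K':e(h)<\sigma_l\}.$$
Then $e\ge0$ on $K'$, $e(a_l)=\theta_l$, and $\Psi_l$ has oscillation at most $\sigma_l$ on $S_l$. For $h\in S_l$ we have $\Psi_l(h)>\Psi_l(b)-2^{-l}$, which gives $\ell(h)>0$. Hence $a_l\in S_l\subset U$.

We check (4.2) for $S_l$, $a_l$ and $\delta_l$.

If $i=0$, we may take $\Xi=\{\xi\}$. The half-space
$$H'=\{h:\xi(a_l-h)+27e(h)/\sigma_l<\delta_l\}$$
contains $a_l$. Since $|\xi(a_l-h)|\le26$ on $V$, the slice $K'\cap H'$ lies in the set in (4.2).

If $i\ge1$, let
$$W=\{h:e(h)<\sigma_l,\ \xi(h)>\xi(a_l)-\delta_l\text{ for all }\xi\in\Xi\}.$$
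Lemma 2.5 gives an open half-space $H'\ni a_l$ with $\overline{H'}\cap d_\rho^{\omega^i}K'\subset W$. By weak compactness, $\overline{H'}\cap d_\rho^\gamma K'\subset W$ for some $\gamma<\omega^i$. Since $\gamma+\omega^i=\omega^i$, the sets $d_\rho^\gamma K'$ and $H'$ establish (4.2).

Finally, let $a=(1-t)a_l+ta_{l+1}$. If $t\le\frac12$, take $S=(1-t)S_l+ta_{l+1}$. Otherwise take $S=(1-t)a_l+tS_{l+1}$. This set lies in $U$, and it is $\delta_l$-flat by the choice of the nets and of $\sigma_l,\sigma_{l+1}$. The dilation factor is at least $\frac12$, so (4.2) holds with $\rho/2$ in place of $\rho$. ∎

We next show that a segment can be traversed with an arbitrarily small decrease of $R$.

**Lemma 4.4.** *Let $h_0,\dots,h_N$ be equally spaced points of a segment in $V$. Let $\eta=1/(30N^2)$ and $2+200/N\le R_0\le3$. Then there are $R_0>R_1>\dots>R_N\ge R_0-161/N$ such that, for $0\le k<N$, the conditions*
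$$\xi(z)=1,\qquad\|\xi\|\le R_k+\eta,\qquad\xi(h_k)\ge\pi(h_k,R_k)-10\eta\tag{4.3}$$
*imply $\xi(h_{k+1})\ge\pi(h_{k+1},R_{k+1})+\eta$.*

*Proof.* Note that $\|h_{k+1}-h_k\|\le2/N$. For $k=0$, (4.3) gives $\xi(h_1)\ge\pi(h_1,R_0)-14/N-10\eta$. By (4.1), we may take $R_1=R_0-15/N$.

Write $b_k=\pi(h_k,R_k)$. Suppose that $k\ge1$ and that $R_k\ge R_0-161/N$ has been defined. Put
$$b_{k+1}=2b_k-\pi(h_{k-1},R_k)-30\eta .$$
Convexity and the Lipschitz bound give $0<\pi(h_{k+1},R_k)-b_{k+1}\le13/N$. By (4.1), there is $R_{k+1}\in[R_k-13/N,R_k)$ with $\pi(h_{k+1},R_{k+1})=b_{k+1}$. Under (4.3),
$$\xi(h_{k+1})=2\xi(h_k)-\xi(h_{k-1})\ge2b_k-20\eta-\pi(h_{k-1},R_k)-9\eta=b_{k+1}+\eta .$$

It remains to bound $R_{k+1}$. For $1\le j\le k$, (4.1) gives
$$(b_{j+1}-b_j)-(b_j-b_{j-1})\ge R_{j-1}-R_j-30\eta .$$
We sum over $j$, and use $b_{k+1}-b_k\le6/N$ and $b_0-b_1\le141/N$. This gives $R_0-R_k\le148/N$. Hence $R_{k+1}\ge R_0-161/N$. ∎

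We now combine the three lemmas by induction on the width.

**Lemma 4.5.** *Let $1\le i\le m$, let $U\subset V$ be convex with $U\in\mathcal R(i,\varepsilon_i)$, and let $2\le R-\beta<R\le3$. Suppose that legal answers have been given before time $n_0\ge1$, and that every $j\in I_{n_0}$ accepts $(h,R)$ for all $h\in U$. Call an index new if it exceeds $n_0$. Then, as long as the sets $I_n$ contain at most $i$ new indices, legal answers can be given so that each new index accepts $(h,R-\beta)$ for some $h\in U$.*

*Proof.* We use induction on $i$. Choose increasing integers $N_l$ with $\sum_l200/N_l\le\beta$, and put
$$\eta_l=1/(30N_l^2),\qquad\delta_l=\min\{\tau,\eta_l^2/6000\}.$$
Lemma 4.3 gives points $a_l$ such that $U$ contains an $(i-1,2\varepsilon_{i-1},\delta_l)$-plateau at each point of $[a_l,a_{l+1}]$.

Apply Lemma 4.4 to these segments in turn, with $N=N_l$. Start at the level $R$, and let the last pair of each segment be the first pair of the next. We obtain an infinite sequence of *stations* $(h_k,R_k)$ with strictly decreasing levels. Each station has parameters $\eta,\delta$ and a plateau $S$ at $h_k$. At a common endpoint we use those of the later segment. We always have $R_k-3\delta\ge R-\beta$.

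Retained indices that are not new accept every pair used below, so we need only follow the new ones. We arrive at each station with the following property:
$$\xi_j(h_k)\ge\pi(h_k,R_k)+\eta\quad\text{for every retained new index }j.\tag{4.4}$$
At the first station this is vacuous. At each station we perform two steps. If either step lasts forever, it supplies all the remaining answers.

*Step 1.* Apply (4.2) to the at most $i$ retained new functionals. The resulting set contains points $h^\pm$ with $\|h^+-h^-\|\ge\varepsilon_0$. By (4.4), flatness and $2\delta\le\eta$, all retained indices accept $(h_k,R_k)$ and $(h^\pm,R_k)$.

Use Lemma 4.2 repeatedly until a time $n_1$ at which $\|\xi_{n_1}\|\le R_k+\eta$. This may be the current time. Every index created in this step accepts $(h_k,R_k)$.

*Step 2.* We wait until no index $j$ with $n_0<j<n_1$ is retained. If $i=1$, this is already the case, because $n_1\in I_{n_1}$.

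If $i\ge2$, let $S'$ be the set in (4.2) for the new functionals retained at time $n_1$, and put $U'=\frac12(h_k+S')$. Then $U'$ is a convex subset of $S'$, and $U'\in\mathcal R(i-1,\varepsilon_{i-1})$. By flatness and (4.1), every $j\in I_{n_1}$ accepts $(h,R_k-2\delta)$ for all $h\in U'$.

While we wait, at most $i-1$ retained indices exceed $n_1$. So the induction hypothesis applies with $U'$, $R_k-2\delta$, $\delta$ and $n_1$ in place of $U$, $R$, $\beta$ and $n_0$. It supplies legal answers throughout the wait. Each index $j$ created in this way accepts $(\frac12(h_k+h),R_k-3\delta)$ for some $h\in S'$.

Since $\|\xi_j\|\le\|\xi_{n_1}\|\le R_k+\eta$, flatness and (4.1) give
$$\xi_j\big(\tfrac12(h_k+h)\big)\ge\pi(h_k,R_k)-28\delta,\qquad\xi_j(h)\le\pi(h_k,R_k)+\delta+9\eta .$$
Therefore
$$\xi_j(h_k)\ge\pi(h_k,R_k)-57\delta-9\eta\ge\pi(h_k,R_k)-10\eta .$$

When the wait ends, every retained new index is at least $n_1$, so its functional satisfies (4.3). Lemma 4.4 then gives (4.4) at the next station. All indices created in the two steps have the property stated in the lemma.

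It remains to check that we cannot pass infinitely many stations at a single time $n$. At the first of them, $n$ would accept $(h_k,R_k)$, so that $\|\xi_n\|\ge R_k$. At each later one, Step 1 would give $\|\xi_n\|\le R_{k'}+\eta$. This is impossible, because the levels strictly decrease and $\eta_l\to0$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.5 with $i=m$, $U=V$, $R=3$, $\beta=1$ and $n_0=1$. Since the rule has width $m$, we obtain a legal answer at every time. Moreover $\|\xi_n\|\ge2$, that is, $\|x_n\|\le1/2$.

The points $x_n$ are distinct, because their norms strictly increase. Define $Tx_n$ to be the answer at time $n$, and put $Tx=z$ at every other point. Then $\{x_n\}$ is the sequence (1.2) for $T$. Also $F(T)=\{z\}$, and $\phi(z,Tx)\le\phi(z,x)$ for all $x$.

Suppose that $\|w_k-Tw_k\|\to0$. Since $\|x_n-Tx_n\|\ge\tau$ for all $n$, we have $Tw_k=z$ for large $k$, and so $w_k\to z$. Hence $\widehat F(T)=\{z\}$, and $T$ is relatively nonexpansive. ∎

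**Remark 4.6.** If the norm is locally uniformly convex, $T$ can be chosen continuous. Indeed, $\phi(x_{n+1},Tx_n)\le\phi(x_{n+1},x_n)\to0$. So $x_{n_k}\to x$ would force $Tx_{n_k}\to x$, which is impossible. Hence there is a locally finite family of disjoint closed balls with centers $x_n$ and radii $\rho_n\le\tau/2$.

The function $\phi(z,\cdot)$ is continuous, and it is strictly increasing along rays from $z$. On the $n$-th ball, redefine $Tx$ as the point of $[z,Tx_n]$ with
$$\phi(z,Tx)=\min\{\phi(z,x),\ (1-\|x-x_n\|/\rho_n)\,\phi(z,x_n)\}.$$
The new mapping is continuous and has the same values at the points $x_n$. On these balls $\|x-Tx\|\ge\tau/2$, so it is still relatively nonexpansive.

## 5. Applications

In this section, we deduce Theorem 1.2 and apply it to particular classes of spaces.

*Proof of Theorem 1.2.* The implication (i)⇒(ii) is Theorem 3.3, and (iii)⇒(i) follows from Theorem 4.1.

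For (ii)⇒(iii), let $p_0$ be $m$-fold uniformly convex and take $p$ from Lemma 2.3. By (2.1), a convex subset of a fixed bounded set is as thin as we wish for $p_0$ once it is sufficiently thin for $p$. By induction on the order of smallness, $p$ is also $m$-fold uniformly convex. Theorem 3.1 applies to $p$. ∎

The first application shows that the geometric hypotheses of Theorem 1.1 cannot be weakened, up to renorming.

**Theorem 5.1.** *A reflexive Banach space has an equivalent smooth and strictly convex norm for which the normal hybrid method is convergent if and only if it is superreflexive.*

*Proof.* If such a norm exists, then $D(E)\le\omega$ by Theorem 4.1. This inequality characterizes superreflexivity [14]. Conversely, a superreflexive space has an equivalent norm that is both uniformly convex and uniformly smooth [4, 5], and Theorem 1.1 applies. ∎

For a separable reflexive space $E$, let $\mu(E)$ be the least $m$ for which Theorem 1.2(iii) holds. Put $\mu(E)=\infty$ if there is no such $m$. Let $Sz$ denote the Szlenk index [15, 20].

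**Theorem 5.2.** *Let $E$ be a separable reflexive Banach space.*

(i) *$\mu(E)$ is finite if and only if $Sz(E^*)<\omega^\omega$. If $Sz(E^*)=\omega^k$ with $1\le k<\omega$, then $\mu(E)\in\{k,k+1\}$.*

(ii) *For $E=(\sum_n\ell_1^n)_{\ell_2}$, we have $\mu(E)=2$.*

(iii) *The rule $I_n=\{0,\dots,n\}$ is convergent for some equivalent smooth and strictly convex norm on $E$. Nevertheless, there are separable reflexive spaces with $\mu(E)=\infty$.*

*Proof.* Since $E$ is reflexive, $D(E)$ is the weak* dentability index of $E^*$. The theorem of Hájek and Schlumprecht [7] therefore gives
$$Sz(E^*)\le D(E)\le\omega\cdot Sz(E^*).$$
Together with Theorem 1.2, this proves (i).

The space in (ii) is not superreflexive, so $\mu(E)\ge2$ by Theorem 5.1. Its dual is an $\ell_2$-sum of finite-dimensional spaces and has Szlenk index $\omega$; see [15]. Hence $\mu(E)\le2$.

For (iii), apply Lemma 2.3 to a locally uniformly convex norm, which exists on every separable space [4]. The resulting norm is locally uniformly convex, so it has the Kadec–Klee property, and Remark 3.2 applies. Finally, there are separable reflexive spaces of arbitrarily large countable Szlenk index [20]; see also [8]. By (i), the dual of such a space has $\mu=\infty$ once the index is at least $\omega^\omega$. ∎
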